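# The Limit of Graph Based Regularization by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the result of Bousquet, Chapelle and Hein that the graph regularizer converges to $\int\|\nabla f\|^2p^2$ as the scale of the graph goes to zero. Dominated convergence replaces the expansions of the function $f$ and the density $p$. The proof covers bounded functions in every dimension, and all functions with bounded Hessian in dimension $d\ge3$. For unbounded functions in dimensions one and two, we show that the statement is false as printed, and that a moment condition on either the kernel or the density restores it.

## 1 Introduction

Many semi-supervised algorithms join nearby data points by weighted edges and penalize functions that vary along these edges. When the data have density $p$ on $\mathbb R^d$ and the weights come from a kernel $K$ at scale $t$, the expected penalty is proportional to

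$$E_t(f)=\frac1{t^{d+2}}\iint (f(x)-f(y))^2\,K(\|x-y\|/t)\,p(x)p(y)\,dx\,dy. \tag{1}$$

Its behavior for small $t$ can be summarized as follows:

> *A fine graph penalizes the squared gradient in proportion to the squared density.*

The precise statement is Proposition 4.1 of Bousquet, Chapelle and Hein [3]. Its hypotheses are:

**(H)** The probability density $p$ is Lipschitz. The kernel $K$ is continuous on $[0,\infty)$, and $g(r)=r^{d+2}K(r)$ belongs to $L_2(0,\infty)$. The function $f$ is $C^2$ and its Hessian has operator norm at most $M<\infty$.

Its conclusion is

$$\lim_{t\to0}E_t(f)=\frac Cd\,S(f),\quad\text{where}\quad S(f)=\int\|\nabla f\|^2p^2\,dx,\quad C=\int\|h\|^2K(\|h\|)\,dh. \tag{2}$$

We take $C\neq0$, since [3] divides by $C$. We allow $S(f)=\infty$, except when $K$ takes both signs, because (1) need not be defined in that case.¹

The statement can be read in two ways. The passage of [3] that derives (1) from a sample assumes that $f$ is bounded, but the proposition does not repeat this assumption. We settle both readings. In section 2 we prove (2) for bounded $f$ in every dimension, and without boundedness for $d\ge3$. In section 3 we show that the remaining case, unbounded $f$ with $d\le2$, is false without a further assumption, and we give two assumptions that each suffice. Finally, in section 4 we compare the argument with earlier ones.

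## 2 Limit of the graph regularizer

We first record three elementary consequences of (H).

- The density is bounded, hence in $L_2$. Indeed, $p(x)$ exceeds the average of $p$ over the unit ball around $x$ by at most the Lipschitz constant.
- The function $\|h\|^2K(\|h\|)$ is integrable, since $\int_1^\infty|g(r)|\,r^{-1}dr\le\|g\|_2$.
- If $f$ is bounded, so is $\nabla f$. For a unit vector $e$, the mean value theorem gives a point of $[x,x+e]$ where $|\partial_ef|\le2\|f\|_\infty$, so $|\partial_ef(x)|\le2\|f\|_\infty+M$.

**Proposition 2.1** *Under (H), the limit (2) holds*

*(i) in every dimension, if $f$, or merely $\nabla f$, is bounded;*

*(ii) with no further assumption, if $d\ge3$.*

**Proof:** Since (2) is linear in $K$, we may treat the positive and negative parts of $K$ separately and assume $K\ge0$. Substituting $y=x+th$ gives

$$E_t(f)=\iint\Big(\frac{f(x+th)-f(x)}t\Big)^2K(\|h\|)\;p(x)p(x+th)\,dh\,dx. \tag{3}$$

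The integrand tends pointwise to $\langle\nabla f(x),h\rangle^2K(\|h\|)p(x)^2$. This limit has integral $\frac CdS(f)$, because $\int\langle e,h\rangle^2K(\|h\|)dh$ is the same for all unit vectors $e$ and sums to $C$ over an orthonormal basis. It remains to exchange limit and integral.

(i) The integrand is dominated by the integrable function $\|\nabla f\|_\infty^2\|p\|_\infty\,p(x)\,\|h\|^2K(\|h\|)$.

(ii) If $S(f)=\infty$, apply Fatou's lemma. Otherwise, set

$$w(x,y)=\frac{2p(x)^2p(y)}{p(x)+p(y)}\qquad(0/0=0).$$

As $w(x,y)+w(y,x)=2p(x)p(y)$, symmetry lets us replace $p(x)p(y)$ by $w(x,y)$ in (1), and hence in (3). The pointwise limit is unchanged. With $\rho=1+\|\nabla f\|$ and $L=1+M$, the mean value theorem gives

$$|f(y)-f(x)|\le L\,\|y-x\|\,\max\{\rho(x),\|y-x\|\}.$$

Call the edge $(x,y)$ *short* if $\|y-x\|\le\rho(x)$, and *long* otherwise.

On short edges we use $w\le2p(x)^2$. The integrand is then dominated by the integrable function $2L^2\rho(x)^2p(x)^2\|h\|^2K(\|h\|)$. Each edge $(x,x+th)$ is short once $t$ is small, so the contribution of short edges tends to $\frac CdS(f)$.

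On long edges we use $w\le2p(x)p(y)$. Their contribution to (1) is at most $2L^2R_t$, where

$$R_t=\int p(x)\int_{\|z\|>1}\|z\|^{2-d}\,g(\|z\|/t)\,p(x+z)\,dz\,dx. \tag{4}$$

Let $\omega$ be the area of the unit sphere. Applying Cauchy–Schwarz to the inner integral and then using $d\ge3$, we get

$$R_t^2\le\omega\|p\|_2^2\int_1^\infty r^{3-d}g(r/t)^2\,dr\le\omega\|p\|_2^2\,\|g\|_2^2\;t\longrightarrow0. \qquad\square \tag{5}$$

The proof uses only that $p$ is a bounded continuous density. Continuity of $K$ can be weakened to measurability and local boundedness. In particular, the result applies to the kernel $K=1_{[0,1]}$ of the unweighted neighborhood graph, which is discussed in [3] but excluded by (H).

## 3 Long edges in low dimension

The condition $d\ge3$ was used only in the last inequality of (5). Any other reason for $R_t\to0$ therefore gives the same conclusion.

**Proposition 3.1** *Under (H), the limit (2) holds in every dimension if $\int\|h\|^4|K(\|h\|)|\,dh<\infty$ or if $\int\|x\|^2p(x)\,dx<\infty$.*

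**Proof:** Again we may assume $K\ge0$. With $q(z)=\int p(x)p(x+z)dx$, equation (4) reads

$$R_t=\int_{\|h\|>1/t}\|th\|^2q(th)\;\|h\|^2K(\|h\|)\,dh.$$

In the first case, $q\le\|p\|_\infty$ gives $R_t\le t^2\|p\|_\infty\int\|h\|^4K(\|h\|)dh$. In the second, $\|z\|^2\le2\|x\|^2+2\|x+z\|^2$ gives $\|z\|^2q(z)\le4\|p\|_\infty\int\|x\|^2p(x)dx$. Thus $R_t$ is at most a constant times the tail of a convergent integral. $\square$

Some extra condition is needed. To see this, we place the data in pairs of distant clusters and take a function that is constant on each cluster.

**Proposition 3.2** *For $d=1$ and for $d=2$, there exist $p$, $f$ and a bounded $K\ge0$ satisfying (H) such that $S(f)=0$ and $\limsup_{t\to0}E_t(f)=\infty$.*²

**Proof:** For $n\ge1$, let $\varepsilon_n=2^{-n}$. Let $r_n=\varepsilon_n^{-12}$ if $d=1$, and $r_n=\varepsilon_n^{-38}$ if $d=2$. With $\Lambda(s)=\max(1-|s|,0)$, define

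$$b_n(x)=\varepsilon_n\Lambda(x_1)\quad(d=1),\qquad b_n(x)=\varepsilon_n^8\,\Lambda(\varepsilon_n^{-8}x_1)\,\Lambda(\varepsilon_n^{15}x_2)\quad(d=2).$$

Each $b_n$ is 2-Lipschitz, has integral $\varepsilon_n$, and is supported in $\{|x_1|\le1\}$. Fix a smooth $\psi$ supported in $[1/2,3/2]$ and equal to 1 on $[3/4,5/4]$. With $e_1$ the first coordinate vector, set

$$p(x)=\frac12\sum_n\big(b_n(x-r_ne_1)+b_n(x-2r_ne_1)\big),\qquad f(x)=\sum_nr_n^2\,\psi(x_1/r_n).$$

Both sums are locally finite, and in each the terms have disjoint supports. Hence $p$ is a Lipschitz density, and $f$ is smooth with Hessian bounded by $\|\psi''\|_\infty$.

Let $A_n$ and $B_n$ be the supports of the two copies of $b_n$. We have $f=r_n^2$ near $A_n$ and $f=0$ near $B_n$, so $S(f)=0$. Keeping only the edges from $A_n$ to $B_n$ gives, for every $n$,

$$E_t(f)\ge\frac{\varepsilon_n^2\,r_n^4}{4\,t^{d+2}}\;\min_{x\in A_n,\;y\in B_n}K(\|x-y\|/t). \tag{6}$$

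For $d=1$, take $K(s)=(1+s)^{-15/4}$, so that $s^3K(s)\in L_2$. The distances in (6) are at most $2r_n$. For fixed $t$, the right side is therefore at least a positive constant times $\varepsilon_n^2r_n^{1/4}=2^n$. Thus $E_t(f)=\infty$ for every $t>0$.

For $d=2$, take $K(s)=g(s)/s^4$ and $K(0)=0$, where

$$g(s)=\sum_n\varepsilon_n^{-3}\,\Lambda\Big(\frac{\varepsilon_ns-r_n}{8\varepsilon_n^8}\Big).$$

The $n$-th term is supported in $|s-\varepsilon_n^{-39}|\le8\varepsilon_n^7$, and its square has integral $16\varepsilon_n/3$. These supports are disjoint, so $g\in L_2$, and $K$ is continuous and bounded.

For $x\in A_n$ and $y\in B_n$ we have $|y_1-x_1-r_n|\le2\varepsilon_n^8$ and $(y_2-x_2)^2\le4\varepsilon_n^{-30}=4r_n\varepsilon_n^8$. It follows that $\big|\|x-y\|-r_n\big|\le4\varepsilon_n^8$. At $t=\varepsilon_n$ this gives

$$t^{-4}K(\|x-y\|/t)=\frac{g(\|x-y\|/t)}{\|x-y\|^4}\ge\frac{\varepsilon_n^{-3}}{2\,(2r_n)^4},$$

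and (6) yields $E_{\varepsilon_n}(f)\ge2^{n-7}$. $\square$

## 4 Link with earlier proofs

The substitution $y=x+th$ and the use of rotational symmetry come from [3]. The proof there fixes $x$, expands both $f$ and $p$, multiplies the expansions and integrates the remainders against $K$. These remainders contain the powers $\|h\|^3$, $\|h\|^4$ and $\|h\|^5$. For $K(r)=(1+r)^{-d-3}$, which (H) allows, all three integrals diverge. The remainders also depend on $x$, and their integration in $x$ is not discussed. In section 2, a single majorant replaces this calculation when $f$ is bounded. For unbounded $f$ we add only the weight $w$ and the estimate (5).

Later work on graph Laplacians reaches other conclusions under more restrictive assumptions on the data. Hein [5] proves convergence uniformly over Hölder functions on a compact manifold. García Trillos and Slepčev [4] prove $\Gamma$-convergence on a bounded domain, with a density bounded away from zero.

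In analysis, (2) is a weighted form of the formula of Bourgain, Brezis and Mironescu [2]. The closest result on the whole space that we know is that of Stefani [6], which admits bounded uniformly continuous weights such as $p(x)p(y)$. Its proof treats upper and lower limits separately, and uses mollification, a second order expansion and three ranges of edge lengths. It allows much more general families of nonnegative kernels. However, it requires $f\in W^{1,2}(\mathbb R^d)$, which (H) does not imply even for bounded $f$.

Passing to the limit in difference quotients by dominated convergence is a standard device, and we claim no novelty for it. The bound on $\nabla f$ in terms of $f$ and its Hessian is a form of Landau's inequality. The ratio $p(y)/(p(x)+p(y))$ in $w$ is Barker's acceptance probability [1], and splitting an integral by such ratios is the balance heuristic of Veach and Guibas [7]. We are not aware of an earlier use of this ratio to prove (2), of an earlier complete proof of Proposition 2.1(ii), or of the counterexamples in section 3.

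## 5 Conclusion

The limit of the graph regularizer is the integral of the pointwise limit of its integrand. For bounded functions, the finite second moment of the kernel is enough to justify this. For unbounded functions, the symmetry of the edges supplies the majorant, and only long edges can cause trouble. The kernel condition of [3] is enough to control them exactly when $d\ge3$.

## Footnotes

¹ Take $f(x)=x_1^2$ and $p(x)\propto\prod_i(1+x_i^2)^{-2/3}$. Then $\int(f(x+z)-f(x))^2p(x)p(x+z)dx=\infty$ whenever $z_1\ne0$. If $K$ takes both signs, (1) is of the form $\infty-\infty$ for every $t$.

² One could instead read the kernel condition of [3] as $g(\|\cdot\|)\in L_2(\mathbb R^d)$. This implies the condition in (H), so Propositions 2.1 and 3.1 still apply. For $d=2$ it makes the integral in (5) at most $t^2\int_0^\infty s\,g(s)^2ds<\infty$, so (2) then holds in that dimension too. The counterexample for $d=1$ is unaffected.
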